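# Noisy Matrix Completion: The Entrywise Price of Convex Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chi, Fan, Ma and Yan showed that nuclear norm regularized least squares recovers every entry of a well-conditioned, $\mu$-incoherent, rank-$r$ matrix of size $n\times n$ to within about $\sigma\mu r/\sqrt{np}$. Here $\sigma$ is the noise level and $p$ the sampling rate. When the signal is strong, a simple nonconvex procedure is better by a factor $\sqrt{\mu r}$. We ask whether a sharper analysis, better tuning or a different convex penalty can close this gap.

We prove that every convex penalty that returns a rank-$r$ estimate loses a factor $\sqrt r$, even when tuned by an oracle. Every convex function of the singular values loses the full factor $\sqrt{\mu r}$. Under the planted clique conjecture, at dense sampling rates and up to $n^{o(1)}$, so does every convex penalty whose program can be solved in polynomial time. The restriction to polynomial time is necessary: for rank one and constant $p$, we construct a norm that attains the optimal rate up to a logarithm. In that setting an estimator can be any two of convex, tractable and entrywise optimal, but not all three.

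## 1 Introduction

In noisy matrix completion, one estimates a rank-$r$ matrix $M^\star\in\mathbb R^{n\times n}$ from the observations
$$M_{ij}=M^\star_{ij}+E_{ij},\qquad (i,j)\in\Omega. \tag{1}$$
An estimate $\hat Z$ is usually consulted one entry at a time, so a natural criterion is the largest entrywise error $\|\hat Z-M^\star\|_\infty$. This paper studies how small convex relaxation can make that error.

### 1.1 Convex relaxation: the known entrywise guarantee

Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. For a convex penalty $\mathcal R$, consider
$$\underset{Z\in\mathbb R^{n\times n}}{\text{minimize}}\quad \tfrac12\|\mathcal P_\Omega(Z-M)\|_{\rm F}^2+\lambda\,\mathcal R(Z). \tag{2}$$
Chen, Chi, Fan, Ma and Yan [CCFMY20] analyzed the nuclear norm $\mathcal R=\|\cdot\|_*$ with $\lambda\asymp\sigma\sqrt{np}$. Suppose that the condition number is bounded, the noise is small enough, and
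$$np\ge C\mu^2r^2\log^3 n. \tag{3}$$
They proved that, with high probability, the minimizer $Z_{\sf cvx}$ is within Frobenius distance $O(\sigma/n^2)$ of a rank-$r$ matrix, and
$$\|Z_{\sf cvx}-M^\star\|_\infty\lesssim \sigma\mu r\sqrt{\frac{\log n}{np}}. \tag{4}$$
(Their Theorem 2 is normalized by $\|M^\star\|_\infty$. The form (4) is an intermediate estimate in its proof, given by their Lemma 5 and Section 2.6.) They expected the dependence of their results on $r$ to be suboptimal, attributed this mainly to the nonconvex analysis in their proof, and asked whether it can be improved.

### 1.2 A benchmark: nonconvex refitting

The bound (4) is not the best an estimator can do. Take the interpolant of the data with the smallest nuclear norm, truncate it to rank $r$, and solve ordinary least squares over the tangent space of the result. Call the outcome $Z_{\sf refit}$. For a strong signal, its entrywise error is $O(\sigma\sqrt{\mu r\log n/(np)})$; see Proposition 1.

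Thus (4) is off by a factor $\sqrt{\mu r}$. *Is this factor caused by the proof, by the nuclear norm, or by convexity itself?*

### 1.3 Models and main results

#### 1.3.1 Models and assumptions

A rank-$r$ matrix with SVD $U\Sigma V^\top$ is *$\mu$-incoherent* if all rows of $U$ and $V$ have squared norm at most $\mu r/n$. Its *tangent space* is $T=\{UA^\top+BV^\top:A,B\in\mathbb R^{n\times r}\}$, with orthogonal projection $\mathcal P_T$. Let $\mathcal M$ be the set of $\mu$-incoherent rank-$r$ matrices whose nonzero singular values lie in $[s,2s]$.

**Assumption 1.**

- (a) **(Sampling)** Each index lies in $\Omega$ independently with probability $p$.
- (b) **(Noise)** The $E_{ij}$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\Omega$.
- (c) **(Parameters)** $\mu\ge32$, $s\ge n^2\sigma$, and $np\ge C_0\mu r\log^2n$ for a large absolute constant $C_0$.

Assumption 1 is in force throughout. Since $\mu$ is only an upper bound on the coherence, the choice $\mu=32$ covers the incoherent case. Under (3), all of $\mathcal M$ satisfies the hypotheses of [CCFMY20].

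**Proposition 1.** *If $s\ge n^8\sigma$ and $M^\star\in\mathcal M$, then with probability $1-O(n^{-10})$,*
$$\|Z_{\sf refit}-M^\star\|_\infty\lesssim\sigma\sqrt{\frac{\mu r\log n}{np}}.$$
*Every estimator has error $\gtrsim\sigma\sqrt{\mu r/(np)}$ with constant probability for some $M^\star\in\mathcal M$.*

This benchmark follows from known techniques. Appendix E gives a proof for completeness.

A *penalty* is a lower semicontinuous convex function $\mathcal R:\mathbb R^{n\times n}\to\mathbb R\cup\{\infty\}$. It may depend on $\Omega$ and on all of $n,r,\mu,p,\sigma,s$, but not on the observed values.

**Definition 1.** The *path* ${\sf path}(M)$ is the set of all $Z$ with $\mathcal R(Z)<\infty$ that minimize $\|\mathcal P_\Omega(\,\cdot-M)\|_{\rm F}$ over $\{Z':\mathcal R(Z')\le\mathcal R(Z)\}$.

The path contains every minimizer of (2) for every $\lambda>0$. It also contains the solutions of the square-root and $\mathcal R$-constrained variants of (2), and the minimum-$\mathcal R$ interpolants. Convex side constraints, such as the $\ell_\infty$ constraint of [NW12], can be absorbed into $\mathcal R$. Our lower bounds cover the whole path, so they allow data-driven tuning.

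#### 1.3.2 Lower bounds: arbitrary convex penalties

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every penalty there exists $M^\star\in\mathcal M$ such that, with probability at least $1/3$, every $Z\in{\sf path}(M)$ within Frobenius distance $c\sigma$ of a matrix of rank at most $r$ obeys*
$$\|Z-M^\star\|_\infty\ge c\,\sigma\min\Big\{1,\ \frac{\sqrt\mu\,r}{\sqrt{np}}\Big\}.$$

Under (3), the minimum equals its second term. The theorem has two consequences.

- *The dependence on $r$ in (4) is optimal.* The guarantee of [CCFMY20] asserts both low rank and small entrywise error. For bounded $\mu$, no convex penalty can keep the first property and improve the second by more than $\sqrt{\log n}$.
- *A quadratic sample size is needed for entrywise denoising.* A low-rank convex estimate can have error $o(\sigma)$ only if $np/(\mu r^2)\to\infty$. For $Z_{\sf refit}$, the condition $np\ge C_0\mu r\log^2n$ suffices.

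#### 1.3.3 Lower bounds: spectral and tractable penalties

A factor $\sqrt\mu$ separates Theorem 1 from (4). We next show that two broad families of penalties lose this factor as well. Neither result assumes that the output has low rank. Write
$$\rho=\min\Big\{1,\frac{\mu r}{\sqrt{np}}\Big\}.$$
A penalty is *spectral* if $\mathcal R(Q_1ZQ_2)=\mathcal R(Z)$ for all orthogonal $Q_1,Q_2$.

**Theorem 2.** *There are an absolute constant $c>0$ and a matrix $M^\star\in\mathcal M$ such that, with probability $1-O(n^{-10})$, every point $Z$ on the path of every spectral penalty obeys $\|Z-M^\star\|_\infty\ge c\sigma\rho$.*

Now let the parameters be polynomial-time computable functions of $n$. A *tractable convex estimator* consists of a sequence of penalties and a randomized polynomial-time algorithm that, on every input, returns a matrix within $\ell_\infty$ distance $\sigma/n$ of the path. Efficiently solvable semidefinite relaxations are the main example. As usual in average-case reductions, we allow exact real arithmetic and Gaussian sampling.

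We use the planted clique conjecture in the form adopted in [BBH18]. It states that if $K\le n^{1/2-\delta}$ for a fixed $\delta>0$, then every polynomial-time test has advantage $o(1)$ in distinguishing $G(n,1/2)$ from $G(n,1/2)$ with a uniformly planted $K$-clique. The *advantage* is the difference of the two acceptance probabilities.

For sparse sampling we use a second testing problem. Let $m=\lfloor n/2\rfloor$. A *random $k$-block* is $B=xy^\top$, where $x$ and $y$ are independent and uniform among vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries, all in the first $m$ coordinates.

In the *hidden block problem*, one observes $\Omega$ and the entries in $\Omega$ of a sign matrix $\Xi$. Under the null, the signs are independent and uniform. Under the alternative, they are independent given a random $k$-block $B$, with means $\theta B_{ij}$. Put
$$k_0=\Big\lceil\max\Big\{\frac n{\mu r},\sqrt{\frac np}\Big\}\Big\rceil,\qquad\text{so that}\qquad k_0\le \frac n{16},\qquad \frac\rho2\le\frac{\sqrt{n/p}}{k_0}\le\rho. \tag{5}$$

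**Theorem 3.** *Fix $0<\delta\le1/2$. Suppose that a tractable convex estimator satisfies $\|\hat Z-M^\star\|_\infty\le n^{-\delta}\sigma\rho$ with probability at least $2/3$, for all large $n$ and all $M^\star\in\mathcal M$.*

1. *If $p\ge n^{-o(1)}$, then the planted clique conjecture is false.*
2. *For any $p$, there is a polynomial-time test with advantage $1/6-o(1)$ for the hidden block problem with $k=k_0$ and $\theta=n^{-\delta/2}\rho$.*

The problem in part 2 lies polynomially below its spectral threshold. The following is the standard low-degree evidence [KWB19] that it is hard.

**Proposition 2.** *In that problem, project the likelihood ratio in $L^2$ of the null onto the span of functions of at most $n^{\delta/2}$ entries. The projection has norm $1+o(1)$.*

#### 1.3.4 A convex penalty that beats the nuclear norm

Theorem 3 fails without tractability. Let $q=1+1/\log n$ and define the norm
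$$\|Z\|_\diamond=\inf\Big\{\sum_a f(x_a,y_a):Z=\sum_ax_ay_a^\top\Big\},\qquad f(x,y)=\|x\|_q\|y\|_2+\|x\|_2\|y\|_q .$$

**Theorem 4.** *Let $r=1$, $\mu\le\sqrt n/\log n$, $s\ge n^8\sigma$, and $p\ge p_0$ for a constant $p_0>0$. Take*
$$\mathcal R(Z)=\|Z\|_\diamond+\sqrt{n/\mu}\,\|Z\|_*,\qquad\lambda=C_\lambda\sigma\log n,$$
*where $C_\lambda$ is a large constant. For each $M^\star\in\mathcal M$, with probability $1-O(n^{-10})$, the program (2) has a unique minimizer $\hat Z$. It has rank one, and*
$$\|\hat Z-M^\star\|_\infty\lesssim\sigma\sqrt{\mu/n}\,\log n .$$
*The implicit constants may depend on $p_0$.*

So the exponent of $\mu$ in Theorem 1 cannot be raised. The table summarizes the worst-case error under (3) for a strong signal, in units of $\sigma/\sqrt{np}$ and up to logarithms (up to $n^{o(1)}$ in the last row).

| Estimators | Error | Lower bound | Attained by |
|---|---|---|---|
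| all | $\sqrt{\mu r}$ | Proposition 1 | $Z_{\sf refit}$ |
| convex, low-rank output | at least $\sqrt\mu\,r$ | Theorem 1 | $Z_{\sf cvx}$ if $\mu\asymp1$; Theorem 4 if $r=1$, $p\asymp1$ |
| convex, spectral | $\mu r$ | Theorem 2 | $Z_{\sf cvx}$ |
| convex, tractable | $\mu r$ | Theorem 3 (conditional) | $Z_{\sf cvx}$ |

For example, let $r=1$, $p=1/2$, $\mu=n^{1/3}$ and $s=n^8\sigma$. Up to logarithms, the optimal error $\sigma n^{-1/3}$ is attained by a polynomial-time algorithm, and also by a convex program. Under the planted clique conjecture, no tractable convex estimator beats $\sigma n^{-1/6-o(1)}$.

## 2 Strategy and novelty

Nothing is known about a general penalty except that its sublevel sets are convex and nested. We therefore compare two experiments that share the same $\Omega$, arranged so that the signal of each is correlated with the noise of the other. One of the two estimates has the larger penalty value. That estimate would fit its data better by moving toward the other one, unless it is substantially biased.

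### 2.1 A comparison inequality

**Lemma 1.** *Let $\epsilon\le\sigma$ and $\|A\|_{\rm F}\le2n\sigma$. Suppose that $Z=L+\Delta\in{\sf path}(L+A)$ with $\|\Delta\|_\infty\le\epsilon$. If $\mathcal R(Z')\le\mathcal R(Z)$ and $\|Z'-L'\|_{\rm F}\le n\epsilon$, then*
$$\langle\mathcal P_\Omega(A-\Delta),\,L'-L\rangle\le6s\epsilon .$$

*Proof.* Optimality of $Z$ over a convex set containing $Z'$ gives $\langle\mathcal P_\Omega(A-\Delta),Z'-Z\rangle\le0$. The matrices $Z'-Z$ and $L'-L$ differ by at most $2n\epsilon$ in Frobenius norm, and $\|A-\Delta\|_{\rm F}\le3n\sigma$. The left-hand side is therefore at most $6n^2\sigma\epsilon\le6s\epsilon$. ∎

### 2.2 Proof of Theorem 1

Let $k=2\lceil n/\mu\rceil\le4n/\mu$, and regard $k\times k$ matrices as top-left corners of $n\times n$ matrices. For $X\in\{\pm1\}^{k\times r}$, put
$$L(X)=\frac{3s}{2k}XX^\top.$$
The first lemma finds such a matrix that is correlated with pure noise.

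**Lemma 2.** *One can couple $(\Omega,E)$ with a uniformly distributed sign matrix $X$, independent of $\Omega$, so that with probability at least $0.99$,*
$$\langle\mathcal P_\Omega E,L(X)\rangle\ge0.3\,s\sigma r\sqrt{kp}.$$

The second lemma says that a low-rank estimate cannot shrink $L(X)$ without moving its diagonal entries. Call a matrix *nearly low-rank* if it is within Frobenius distance $c\sigma$ of a matrix of rank at most $r$.

**Lemma 3.** *Let $c\le1/8$ and $\epsilon\le c\sigma$. Let $X,X'$ be uniform sign matrices with $\Omega,X,X'$ independent, and put $L=L(X)$, $L'=L(X')$. With probability at least $0.99$, we have $L,L'\in\mathcal M$ and*
$$|\langle\mathcal P_\Omega\Delta,L'-L\rangle|\le Cs\big(pk\epsilon+c\sigma r\sqrt{kp}\big)$$
*for all $\Delta$ such that $\|\Delta\|_\infty\le\epsilon$ and $L+\Delta$ is nearly low-rank. Here $C$ is an absolute constant.*

Both lemmas are proved in Appendix B.

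Set $\epsilon=c\sigma\min\{1,r\sqrt{\mu/(np)}\}$, so that $pk\epsilon\le2c\sigma r\sqrt{kp}$. Say that an experiment *succeeds* if its path contains a nearly low-rank matrix with entrywise error at most $\epsilon$. Suppose, for a contradiction, that the success probability exceeds $2/3$ for every $M^\star\in\mathcal M$.

Draw $\Omega$. Given $\Omega$, draw two independent copies $(E,X')$ and $(E',X)$ of the coupling in Lemma 2. Each of the triples
$$(\Omega,E,X),\qquad(\Omega,E',X'),\qquad(\Omega,X,X')$$
has independent components. Put $L=L(X)$ and $L'=L(X')$. Then $L+E$ and $L'+E'$ are both instances of (1), with a random signal that lies in $\mathcal M$ with probability at least $0.99$. Each succeeds with probability at least $0.66$, so both succeed with probability at least $0.32$.

Given $\Omega$ and $L\in\mathcal M$, the variable $\langle\mathcal P_\Omega E,L\rangle$ is centered with variance at most $4rs^2\sigma^2$. Also $kp\ge C_0r\log^2n$ is large. Hence, with probability at least $0.9$, the following statements hold together with their versions with the two experiments exchanged:

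- $\|E\|_{\rm F}\le2n\sigma$;
- $\langle\mathcal P_\Omega E,L'-L\rangle\ge\frac14s\sigma r\sqrt{kp}$;
- the conclusion of Lemma 3.

Fix an outcome on which all of these hold and both experiments succeed, with witnesses $Z$ and $Z'$. By symmetry, assume $\mathcal R(Z')\le\mathcal R(Z)$. Lemmas 1 and 3 give
$$\tfrac14s\sigma r\sqrt{kp}\le Cs\big(pk\epsilon+c\sigma r\sqrt{kp}\big)+6s\epsilon\le(3C+6)\,c\,s\sigma r\sqrt{kp}.$$
This is false when $c$ is small enough. ∎

### 2.3 Proof of Theorem 2

For a spectral penalty, a rotation of the estimate can replace the second experiment. Let $k=\lceil n/(\mu r)\rceil$. Let $M^\star$ have $r$ disjoint $k\times k$ diagonal blocks with all entries $s/k$, and zeros elsewhere. Then $M^\star\in\mathcal M$.

Write $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. By scalar concentration and Fact 3 in Appendix A, with probability $1-O(n^{-10})$,
$$\|E\|_{\rm F}\le2n\sigma,\qquad\|\mathcal P_\Omega E\|_{\rm F}^2\ge\tfrac12\sigma^2n^2p,\qquad\|\mathcal P_\Omega E\|\le C_1\sigma\sqrt{np},$$
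$$|\Omega|\le2n^2p,\qquad\|\mathcal P_\Omega M^\star\|_1\le2sprk,\qquad|\langle\mathcal P_\Omega E,M^\star\rangle|\le C_1s\sigma\sqrt{r\log n}.$$

Let $Z=M^\star+\Delta$ lie on the path, with $\epsilon=\|\Delta\|_\infty\le\sigma$. Put $G=\mathcal P_\Omega(E-\Delta)$. Apply Lemma 1 with $Z'=Q_1ZQ_2$ and $L'=Q_1M^\star Q_2$, choosing $Q_1,Q_2$ to align $L'$ with the top $r$ singular vectors of $G$. This gives
$$\frac rn\|G\|_*\le\sum_{a\le r}\sigma_a(G)\le\frac{\langle G,M^\star\rangle}s+6\epsilon\le C_1\sigma\sqrt{r\log n}+8\epsilon prk .$$
On the other hand,
$$\|G\|_*\ge\frac{\|\mathcal P_\Omega E\|_{\rm F}^2}{\|\mathcal P_\Omega E\|}-\sqrt n\,\|\mathcal P_\Omega\Delta\|_{\rm F}\ge n\sqrt{np}\Big(\frac\sigma{2C_1}-\sqrt2\,\epsilon\Big).$$
Since $np\ge C_0\log^2n$, the two displays yield $\epsilon(\sqrt{np}+pk)\gtrsim\sigma\sqrt{np}$. As $k\le2n/(\mu r)$, we conclude that $\epsilon\gtrsim\sigma\rho$. ∎

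### 2.4 Proof of Theorem 3

Pure noise need not contain a $k$-block with the correlation we now require. However, a polynomial-time algorithm may be unable to tell pure noise from a matrix that does contain one.

A *$(k,\theta)$-planting* is a random pair $(A,B)$, independent of $\Omega$, such that $B$ is a random $k$-block, $\|A\|_{\rm F}$ has the law of $\|E\|_{\rm F}$, and
$$\langle\mathcal P_\Omega A,B\rangle\ge\tfrac12\sigma\theta pk^2\quad\text{with probability }1-o(1). \tag{6}$$

**Lemma 4.** *Let $(A,B)$ be a $(k,\theta)$-planting with $k\ge k_0$, $\theta\le1$ and $\theta k\sqrt p\to\infty$. Suppose that a tractable convex estimator has error at most $\epsilon$ with probability at least $2/3$ throughout $\mathcal M$, where $\sigma/n\le\epsilon=o(\sigma\theta)$. Then a polynomial-time test accepts $(\Omega,\mathcal P_\Omega E)$ with probability at least $2/3$, and accepts $(\Omega,\mathcal P_\Omega A)$ with probability at most $1/2+o(1)$.*

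**Lemma 5.** *Let $n$ be a power of two, $p\ge n^{-o(1)}$ and $t=\lceil n^{(1-\delta)/2}\rceil$. There are $k\in[k_0,2k_0]$ and a randomized polynomial-time map from graphs on $n$ vertices to matrices with two properties. It sends $G(n,1/2)$ to the law of $E$. It sends a graph with a planted $4t$-clique to the first component of a $(k,t/k)$-planting.*

Both lemmas are proved in Appendix C. Take $\epsilon=n^{-\delta}\sigma\rho$. This is at least $\sigma/n$, because $\rho\ge n^{-1/2}$.

For part 1, use Lemma 5. By (5), $\theta=t/k\ge n^{-\delta/2}\sqrt p\,\rho/4$, so $\epsilon=o(\sigma\theta)$. Also $\theta k\sqrt p=t\sqrt p\to\infty$. Lemma 4 then detects a planted $4t$-clique with advantage $1/6-o(1)$ for infinitely many $n$.

For part 2, multiply each observed sign by the absolute value of an independent $\mathcal N(0,\sigma^2)$ variable. Under the null, the result has the law of $\mathcal P_\Omega E$. Under the alternative it is $\mathcal P_\Omega A$ with $A=\Xi\circ|E|$, where $\circ$ is the entrywise product.

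Given $B$, the variable $\langle\mathcal P_\Omega A,B\rangle$ has mean $\sqrt{2/\pi}\,\sigma\theta pk^2$ and variance at most $\sigma^2pk^2$. By (5), $\theta k\sqrt p\ge n^{(1-\delta)/2}$, so (6) holds. Since $\epsilon=n^{-\delta/2}\sigma\theta$, Lemma 4 applies. ∎

### 2.5 Proof of Theorem 4

We follow the plan of [CCFMY20]: construct a critical point of a factorized problem, then certify that it solves the convex one.

Put $\gamma=\sqrt{n/\mu}$ and $N=\mathcal P_\Omega E$. Let $u^\star,v^\star$ be the singular vectors of $M^\star$. For unit vectors $u,v$, let $g$ and $h$ be the gradients of $\|\cdot\|_q$ at $u$ and $v$. Thus
$$g_i=\operatorname{sign}(u_i)\big(|u_i|/\|u\|_q\big)^{q-1},\qquad\|g\|_\infty\le1,\qquad\langle g,u\rangle=\|u\|_q.$$

**Lemma 6.** *With probability $1-O(n^{-10})$, there is a matrix $\hat Z=\hat\sigma uv^\top$, with $\hat\sigma>0$ and unit vectors $u,v$ within $O(n^{-6})$ of $u^\star,v^\star$, that has the following properties. It obeys $\|\hat Z-M^\star\|_\infty\lesssim\lambda\sqrt{\mu/n}$. The map $\mathcal P_\Omega$ is injective on its tangent space $T$. Finally,*
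$$\mathcal P_\Omega(M-\hat Z)=\lambda(gv^\top+uh^\top+\gamma uv^\top)+\mathcal P_{T^\perp}N+W,\qquad W\in T^\perp,\quad\|W\|<\lambda\gamma. \tag{7}$$

**Lemma 7.** *With probability $1-O(n^{-10})$, the following holds for all unit vectors $u,v$ within $O(n^{-6})$ of $u^\star,v^\star$ and all $x,y\in\mathbb R^n$. With $a=(I-uu^\top)x$ and $b=(I-vv^\top)y$,*
$$|a^\top Nb|\le C\sigma\sqrt{\log n}\,\big(\|x\|_1\|b\|_2+\|a\|_2\|y\|_1\big).$$

Both lemmas are proved in Appendix D. The main step is to show that $\|\cdot\|_\diamond$ absorbs the noise term in (7).

The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ for $1<q\le2$ [BCL94]. Given $x$, write $x=\alpha u+x'$ with $\alpha=\langle g,x\rangle/\|u\|_q$, so that $\langle g,x'\rangle=0$. The gradient of $\frac12\|\cdot\|_q^2$ at $\alpha u$ is a multiple of $g$. Hence
$$\|x\|_q^2\ge\langle g,x\rangle^2+(q-1)\|x'\|_q^2 .$$
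We also have $\|y\|_2^2=\langle v,y\rangle^2+\|b\|_2^2$ and $\|x'\|_1\le e\|x'\|_q$. The Cauchy–Schwarz inequality gives
$$\|x\|_q\|y\|_2\ge\langle g,x\rangle\langle v,y\rangle+\frac{\|x'\|_1\|b\|_2}{e\sqrt{\log n}} .$$

Define $y'$ in the same way and add the symmetric inequality. Replacing $(x,y)$ by $(x',y')$ does not change $(a,b)$, so Lemma 7 can be applied to $(x',y')$. For $C_\lambda\ge eC$, we find that
$$G_1=gv^\top+uh^\top+\lambda^{-1}\mathcal P_{T^\perp}N$$
satisfies $x^\top G_1y\le f(x,y)$ for all $x,y$, with equality at $(u,v)$. Therefore $G_1\in\partial\|\hat Z\|_\diamond$.

Every $Z$ also satisfies $\|Z\|_*\ge\langle uv^\top,Z\rangle+\|\mathcal P_{T^\perp}Z\|_*$. By (7), the objective of (2) at $Z$ exceeds its value at $\hat Z$ by at least
$$\tfrac12\|\mathcal P_\Omega(Z-\hat Z)\|_{\rm F}^2+(\lambda\gamma-\|W\|)\,\|\mathcal P_{T^\perp}Z\|_* .$$
By injectivity, this is positive unless $Z=\hat Z$. ∎

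## 3 Prior art

The stability of nuclear norm minimization was first studied in Frobenius norm [CP10, NW12]. Entrywise guarantees came later, for spectral methods [AFWZ20], gradient descent [MWCC20] and convex relaxation [CCFMY20]. In the noiseless problem, recent work has reached the optimal sample size $\mu rn\log n$ for the nuclear norm [Har26, YCT+26] and near-optimal sample size for nonconvex methods [CLY26]. Theorems 1 and 2 show that, with noise, entrywise denoising by convex relaxation still needs a sample size quadratic in $r$.

The shrinkage bias of the nuclear norm is well known. Chen, Fan, Ma and Yan [CFMY19] removed it by a nonconvex correction and obtained oracle behavior; Proposition 1 is a simple strong-signal result of the same kind. Bellec [Bel18] formalized the conflict between suppressing noise and biasing a strong signal for seminorm penalties, including with data-driven tuning. Theorem 2 applies that idea entrywise to the block matrices of [CT10, Che15].

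The closest precedent for Theorem 1 is the work of Celentano and Montanari [CM22]. They bound the squared error of a broad class of permutation-invariant convex penalties in Gaussian linear regression, in proportional asymptotics. Theorem 1 needs no symmetry, is nonasymptotic, and gives a gap that is polynomial in the rank. We know of no earlier lower bound for matrix completion that separates arbitrary convex penalties from the minimax rate.

Statistical limits of tractable relaxations are studied in [CJ13, WGL15]. Chen [Che15] used planted clique to show that a joint incoherence condition is needed for low-rank plus sparse decomposition. That hardness applies to all efficient algorithms, whereas the estimation problem in Theorem 3 is easy. Bandeira, Kunisky and Wein [BKW20] explained that convex relaxations solve a certification problem, which can be harder than search. We borrow their use of a computationally undetectable planting. The Hadamard step in Lemma 5 is a version of reflection cloning [BBH18].

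Norms defined through rank-one decompositions with sparsity-promoting factors appear in [BMP08, ROV14]. The norm $\|\cdot\|_\diamond$ belongs to this family; what Theorem 4 adds is the entrywise guarantee.

## 4 Discussion

The excess factor $\sqrt{\mu r}$ in (4) has two sources. A low-rank convex estimate must lose $\sqrt r$, and spectral structure or (conditionally) tractability costs a further $\sqrt\mu$. These bounds concern the entrywise error of the convex solution itself. They do not apply to nonconvex post-processing, and they do not say that (3) is needed for (4) or for Frobenius guarantees. Several questions remain open.

- *The exact convex rate.* Theorem 1 is sharp up to logarithms for bounded $\mu$ under (3), and in the setting of Theorem 4. We have no matching penalty for general $(\mu,r,p)$.
- *High-rank output.* We do not know whether Theorem 1 holds without the low-rank requirement.
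- *Sparse sampling.* For polynomially small $p$, Theorem 3 rests on the hidden block problem. We have not reduced planted clique to it.
- *Moderate signal strength.* The conditions on $s$ were chosen to keep the proofs short. They rule out better guarantees that hold for all sufficiently small noise, but not penalties tailored to one moderate signal level.

## References

[AFWZ20] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

[BBH18] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. *COLT*, 2018.

[BCL94] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

[Bel18] P. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

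[BKW20] A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*, 2020.

[BMP08] F. Bach, J. Mairal, J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869.

[CCFMY20] Y. Chen, Y. Chi, J. Fan, C. Ma, Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. *SIAM J. Optim.*, 2020. Numbering refers to arXiv:1902.07698.

[CFMY19] Y. Chen, J. Fan, C. Ma, Y. Yan. Inference and uncertainty quantification for noisy matrix completion. *PNAS*, 2019.

[Che15] Yudong Chen. Incoherence-optimal matrix completion. *IEEE Trans. Inform. Theory*, 2015. arXiv:1310.0154.

[CJ13] V. Chandrasekaran, M. Jordan. Computational and statistical tradeoffs via convex relaxation. *PNAS*, 2013.

[CLY26] J.-F. Cai, X. Lu, J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048.

[CM22] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 2022.

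[CP10] E. Candès, Y. Plan. Matrix completion with noise. *Proc. IEEE*, 2010.

[CR09] E. Candès, B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[CT10] E. Candès, T. Tao. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inform. Theory*, 2010.

[Gor85] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[Har26] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[KWB19] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[MWCC20] C. Ma, K. Wang, Y. Chi, Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.*, 2020.

[NW12] S. Negahban, M. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*, 2012.

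[ROV14] E. Richard, G. Obozinski, J.-P. Vert. Tight convex relaxations for sparse matrix factorization. *NeurIPS*, 2014.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[WGL15] Z. Wang, Q. Gu, H. Liu. Statistical limits of convex relaxations. arXiv:1503.01442.

[YCT+26] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

## A Preliminaries

Write $N=\mathcal P_\Omega E$ and $\eta=\sqrt{\mu r\log n/(np)}$. Let $T^\star$ be the tangent space of $M^\star$. For a tangent space $T$, put
$$\mathcal K_T=\mathcal P_T\mathcal P_\Omega\mathcal P_T,\qquad\mathcal H_T=\mathcal K_T-p\mathcal P_T.$$
A superscript $+$ denotes the pseudoinverse.

**Fact 1.** Let $A,B$ have rank $r$, and let $T$ be the tangent space of $A$. Then $\|\mathcal P_{T^\perp}B\|_{\rm F}\le\|A-B\|_{\rm F}^2/\sigma_r(B)$. The projectors onto the column spaces of $A$ and $B$ differ in norm by at most $\|A-B\|/\sigma_r(B)$, and likewise for the row spaces.

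To see this, let $P,Q$ project onto the orthogonal complements of the column and row spaces of $A$. Then $PBQ=P(B-A)B^+(B-A)Q$ and $PBB^+=P(B-A)B^+$.

**Fact 2** [CR09, Theorem 4.1]. With probability $1-O(n^{-10})$, $\|\mathcal H_{T^\star}\|\le Cp\eta\le p/4$.

**Fact 3** [CCFMY20, Lemma 3]. With probability $1-O(n^{-10})$, $\|N\|\lesssim\sigma\sqrt{np}$.

**Fact 4** (matrix Chernoff [Tro12]). Let $\Gamma$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $r$, with $\mathbb E\Gamma=dI$. Then $\|\Gamma/d-I\|\le1/3$ except with probability at most $2re^{-d/(27r)}$.

**Lemma 8.** *Let $s\ge n^8\sigma$ and $D=\mathcal K_{T^\star}^+N$. Given any $\Omega$ as in Fact 2, each $\langle D,Y\rangle$ is a centered Gaussian variable with variance at most $2\sigma^2\|\mathcal P_{T^\star}Y\|_{\rm F}^2/p$.*

*Moreover, with probability $1-O(n^{-10})$, the tangent space $T$ of every rank-$r$ matrix within Frobenius distance $n^2\sigma$ of $M^\star$ obeys*
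$$\|\mathcal P_{T^\perp}M^\star\|_{\rm F}\le n^{-4}\sigma,\qquad\|\mathcal H_T\|\le2Cp\eta\le p/2,\qquad\|\mathcal K_T^+N-D\|_{\rm F}\lesssim n^{-3}\sigma .$$

*Proof.* Given $\Omega$, the covariance of $D$ is $\sigma^2\mathcal K_{T^\star}^+\preceq(2\sigma^2/p)\mathcal P_{T^\star}$.

Fact 1 gives the first bound and $\|\mathcal P_T-\mathcal P_{T^\star}\|\le2n^{-6}$. The second bound then follows from Fact 2. Since $\mathcal K_T^+=(\mathcal K_T+\mathcal P_{T^\perp})^{-1}-\mathcal P_{T^\perp}$, we get
$$\|\mathcal K_T^+-\mathcal K_{T^\star}^+\|\lesssim p^{-2}n^{-6}\le n^{-4}.$$
The third bound follows on the event $\|N\|_{\rm F}\le2n\sigma$. ∎

## B Proofs for arbitrary penalties

### B.1 Proof of Lemma 2

Let $I=\{1,\dots,k/2\}$ and $J=\{k/2+1,\dots,k\}$. Draw the rows $x_j$ of $X$ for $j\in J$ uniformly and independently of $(\Omega,E)$. For $i\in I$, define
$$\Gamma_i=\sum_{j\in J:(i,j)\in\Omega}x_jx_j^\top,\qquad\xi_i=\sum_{j\in J:(i,j)\in\Omega}E_{ij}x_j .$$
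Let $\mathcal F$ be generated by $\Omega$ and $(x_j)_{j\in J}$. Given $\mathcal F$, the $\xi_i$ are independent with laws $\mathcal N(0,\sigma^2\Gamma_i)$.

Using fresh standard Gaussian vectors $w_i$, put
$$z_i=\sigma^{-1}(\Gamma_i^{1/2})^+\xi_i+(I_r-\Gamma_i^+\Gamma_i)w_i,\qquad x_i=\operatorname{sign}(z_i).$$
Given $\mathcal F$, the $z_i$ are independent standard Gaussian vectors, and $\xi_i=\sigma\Gamma_i^{1/2}z_i$. Hence $X$ is uniform and independent of $\Omega$.

By Fact 4, with probability $1-O(n^{-10})$ all eigenvalues of all the $\Gamma_i$ lie in $[kp/3,2kp/3]$. The block $I\times J$ contributes $\sum_{i\in I}\langle x_i,\xi_i\rangle$ to $\langle N,XX^\top\rangle$. Given $\mathcal F$, the summands are independent, with
$$\mathbb E\langle x_i,\xi_i\rangle=\sigma\sqrt{2/\pi}\,\operatorname{tr}\Gamma_i^{1/2}\ge0.46\,\sigma r\sqrt{kp},\qquad\mathbb E\langle x_i,\xi_i\rangle^2\le\sigma^2r\operatorname{tr}\Gamma_i\le\sigma^2r^2kp .$$
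Their sum has mean at least $0.23\,\sigma kr\sqrt{kp}$ and standard deviation at most $\sigma kr\sqrt p$.

The noise outside $I\times J$ is independent of $(\Omega,X)$. Its contribution is centered, with variance at most $\sigma^2p\,\mathbb E\|XX^\top\|_{\rm F}^2\le2\sigma^2pk^2r$.

Since $k$ is large, Chebyshev's inequality gives $\langle N,XX^\top\rangle\ge0.2\,\sigma kr\sqrt{kp}$ with probability at least $0.99$. Multiplying by $3s/(2k)$ finishes the proof. ∎

### B.2 Proof of Lemma 3

By Fact 4, with probability $1-O(n^{-10})$ we have $\|X^\top X/k-I\|\le1/3$, and the same for $X'$. Work on this event.

The nonzero singular values of $L$ and $L'$ lie in $[s,2s]$. The projector $\Pi$ onto the column space of $X$ satisfies $\Pi_{ii}\le3r/(2k)\le\mu r/n$, and likewise for $X'$. Hence $L,L'\in\mathcal M$ and $\|L'-L\|_{\rm F}\le4s\sqrt r$.

Only the top-left $k\times k$ corner of $\Delta$ matters, and a corner of a nearly low-rank matrix is nearly low-rank. So we work in $\mathbb R^{k\times k}$, and let $T$ be the tangent space of $L$ there.

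**Step 1: the normal part of $\Delta$.** Choose $\tilde Z$ of rank at most $r$ within $c\sigma$ of $L+\Delta$. Then $\|\tilde Z-L\|_{\rm F}\le2cn\sigma\le s/2$, so $\sigma_r(\tilde Z)\ge s/2$. By Fact 1, the matrix $\Delta_\perp=(I-\Pi)\Delta(I-\Pi)$ obeys
$$\|\Delta_\perp\|_{\rm F}\le c\sigma+8c^2n^2\sigma^2/s\le2c\sigma .$$
It follows that
$$|\langle\Delta,\Pi\rangle|=|\operatorname{tr}\Delta-\operatorname{tr}\Delta_\perp|\le k\epsilon+2c\sigma\sqrt k. \tag{8}$$

**Step 2: the tangent part of $\mathcal P_\Omega(L'-L)$.** Write $\mathcal P_T\mathcal P_\Omega(L'-L)=-\frac32sp\,\Pi+Q$, where
$$Q=\mathcal P_T(\mathcal P_\Omega-p)(L'-L)+p\,\mathcal P_TL'-p\big(L-\tfrac32s\Pi\big).$$
We bound the three terms of $Q$ in turn.

- Given $X,X'$, the first term has expected squared norm at most $p\|L'-L\|_{\rm F}^2\max_{i,j}\|\mathcal P_T(e_ie_j^\top)\|_{\rm F}^2\le48ps^2r^2/k$.
- We have $\|\mathcal P_TL'\|_{\rm F}\le2\|\Pi L'\|_{\rm F}\lesssim(s/\sqrt k)\|\Pi X'\|_{\rm F}$, and $\mathbb E\|\Pi X'\|_{\rm F}^2\le r^2$.
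- We have $\|L-\frac32s\Pi\|_{\rm F}=\frac32s\|X^\top X/k-I\|_{\rm F}$, and $\mathbb E\|X^\top X/k-I\|_{\rm F}^2\le r^2/k$.

By Markov's inequality, $\|Q\|_{\rm F}\lesssim sr\sqrt{p/k}$ outside an event of probability $0.005$.

**Step 3: conclusion.** We have
$$\langle\mathcal P_\Omega\Delta,L'-L\rangle=-\tfrac32sp\langle\Delta,\Pi\rangle+\langle\Delta,Q\rangle+\langle\Delta_\perp,\mathcal P_\Omega(L'-L)\rangle .$$
By (8) and $\|\Delta\|_{\rm F}\le k\epsilon$, its absolute value is at most a constant times
$$s\big(pk\epsilon+c\sigma p\sqrt k+\epsilon r\sqrt{kp}+c\sigma\sqrt r\big).$$
Each of the last three terms in parentheses is at most $c\sigma r\sqrt{kp}$. ∎

## C Proofs for tractable penalties

### C.1 Proof of Lemma 4

Let $L_0$ consist of $r-1$ disjoint constant diagonal blocks of side $\lceil n/(\mu r)\rceil$, each with singular value $s$, placed outside the first $m$ coordinates. They fit because $\mu\ge32$. For a $k$-block $B$, put $L_B=(s/k)B+L_0$. This matrix lies in $\mathcal M$ because $k\ge k_0$.

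The test draws its own random $k$-block $B'$, adds $\mathcal P_\Omega L_{B'}$ to its input, and runs the estimator. It accepts if $\|\hat Z-L_{B'}\|_\infty\le\epsilon$. On input $(\Omega,\mathcal P_\Omega E)$, it accepts with probability at least $2/3$ by hypothesis.

Now let $(A,B)$ and $(A',B')$ be independent copies of the planting, and use one $\Omega$ for both. Run the estimator on $L_{B'}+A$ and on $L_B+A'$. Each run has the law of the test on a planted input. So it suffices to show that both runs accept with probability $o(1)$.

The entries of $B'$ are centered and uncorrelated, with variance at most $(k/m)^2$. Hence
$$\mathbb E\langle\mathcal P_\Omega A,B'\rangle^2\le9\sigma^2pk^2=o\big((\sigma\theta pk^2)^2\big).$$
Together with (6), this shows that with probability $1-o(1)$,
$$\langle\mathcal P_\Omega A,B-B'\rangle\ge\tfrac14\sigma\theta pk^2,\qquad\|\mathcal P_\Omega B\|_1\le2pk^2,\qquad\|A\|_{\rm F}\le2n\sigma,$$
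and the same bounds hold with the two copies exchanged.

Suppose that both runs accept on this event. Since $\epsilon\ge\sigma/n$, the two paths contain points within $2\epsilon$ of $L_{B'}$ and $L_B$, respectively. By symmetry, assume that the first point has the larger penalty. Lemma 1, with $2\epsilon$ in place of $\epsilon$, gives
$$\tfrac14s\sigma\theta pk\le\frac sk\cdot2\epsilon\cdot4pk^2+12s\epsilon\le20s\epsilon pk .$$
This contradicts $\epsilon=o(\sigma\theta)$ for large $n$. ∎

### C.2 Proof of Lemma 5

Here $m=n/2$. Let $\ell$ be the least power of two with $t\ell\ge k_0$, and put $k=t\ell$. Since $t\le k_0$, we have $k\le2k_0\le n/8$. Split $\{1,\dots,m\}$ into groups of size $\ell$. Let $O$ be the block-diagonal orthogonal matrix that acts on each group as a Hadamard matrix divided by $\sqrt\ell$.

Given the graph, let $\Xi\in\{\pm1\}^{m\times m}$ record the edges between the two halves of the vertex set, with $+1$ for an edge. Draw a copy of $E$ with top-left $m\times m$ corner $E_0$. Draw independent uniform signed permutation matrices $P_1,P_2$. Output the matrix $A$ obtained from $E$ by replacing $E_0$ with
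$$P_1O\,(\Xi\circ|E_0|)\,O^\top P_2^\top .$$
Always $\|A\|_{\rm F}=\|E\|_{\rm F}$. Under $G(n,1/2)$, the matrix $\Xi\circ|E_0|$ has i.i.d. Gaussian entries, so $A$ has the law of $E$.

Under the alternative, reveal the $4t$ clique vertices one at a time. While fewer than $t$ row groups have been hit, the next vertex hits a new one with probability at least $(m-t\ell)/n\ge3/8$. The same is true for column groups. So with probability $1-o(1)$, the clique contains $t$ rows $I$ in distinct groups and $t$ columns $J$ in distinct groups. On the exceptional event, choose any $t$ rows and $t$ columns in distinct groups.

Put $x=\sqrt\ell\,P_1O\mathbf 1_I$ and $y=\sqrt\ell\,P_2O\mathbf 1_J$, padded with zeros. Then $B=xy^\top$ is a random $k$-block. With $\theta=1/\ell=t/k$, with probability $1-o(1)$,
$$\langle A,B\rangle=\ell\sum_{(i,j)\in I\times J}|(E_0)_{ij}|\ge0.7\,\sigma\ell t^2=0.7\,\sigma\theta k^2 .$$

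Because $O$ is orthogonal on each group, the squares of the entries of $A$ on the support of $B$ have expected sum $\sigma^2k^2$. Therefore
$$\mathbb E\big(\langle\mathcal P_\Omega A,B\rangle-p\langle A,B\rangle\big)^2\le\sigma^2pk^2.$$
Since $\theta k\sqrt p=t\sqrt p\to\infty$, (6) follows. ∎

### C.3 Proof of Proposition 2

Let $\omega_e$ indicate that entry $e$ is observed. Under the null, an orthonormal basis for functions of that entry is
$$1,\qquad\omega_e\Xi_e/\sqrt p,\qquad(\omega_e-p)/\sqrt{p(1-p)},$$
where the last function is omitted if $p=1$. Given $B$, their means under the alternative are $1$, $\sqrt p\,\theta B_e$ and $0$.

Let $d=n^{\delta/2}$, and let $B'=x'y'^\top$ be an independent copy of $B$. The squared norm of the projection is
$$\sum_{|S|\le d}(p\theta^2)^{|S|}\Big(\mathbb E\prod_{e\in S}B_e\Big)^2\le\sum_{j\le d}\frac{(p\theta^2)^j}{j!}\,\mathbb E\langle B,B'\rangle^j .$$
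The inequality holds because every term in the expansion of $\mathbb E\langle B,B'\rangle^j$ is a square. Odd moments vanish, and $\mathbb E\langle B,B'\rangle^{2j}=(\mathbb E\langle x,x'\rangle^{2j})^2$.

Let $V$ be the size of the intersection of the supports of $x$ and $x'$. Its $i$th factorial moment is at most $(k^2/m)^i$. The Stirling numbers of the second kind satisfy $S(j,i)\le\binom ji j^{j-i}$, so $\mathbb EV^j\le(k^2/m+j)^j$.

Given $V$, the inner product $\langle x,x'\rangle$ is a sum of $V$ independent signs. Hence $\mathbb E\langle x,x'\rangle^{2j}\le(2j-1)!!\,\mathbb EV^j$. Using $((2j-1)!!)^2\le(2j)!$, the squared norm lies between $1$ and
$$\sum_{j\ge0}\big[p\theta^2(k^2/m+d)\big]^{2j}.$$
By (5), the bracket is at most $12n^{-\delta}+n^{-\delta/2}=o(1)$. ∎

## D Proofs for the rank-one construction

Constants here may depend on $p_0$, and we may assume that $n$ is large. Thus $\eta\asymp\sqrt{\mu\log n/n}$ and $\sqrt n\,\eta^2\lesssim1$.

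Let $H_{ij}=\mathbf 1\{(i,j)\in\Omega\}-p$, so that $\mathcal P_\Omega Y=pY+H\circ Y$. We work on the event of Lemma 8, together with the standard bounds $\|H\|\lesssim\sqrt n$ and $\|N\|_{\rm F}\le2n\sigma$. This event has probability $1-O(n^{-10})$.

### D.1 Proof of Lemma 6

**Step 1: a critical point.** Let $F(Z)$ be the sum of the $\ell_q$ norm of the Euclidean row norms of $Z$, the $\ell_q$ norm of its Euclidean column norms, and $\gamma\|Z\|_{\rm F}$. Then $F$ is $3\sqrt n$-Lipschitz, and $F(xy^\top)=f(x,y)+\gamma\|x\|_2\|y\|_2$.

Let $\hat Z=\hat\sigma uv^\top$ minimize
$$\Phi(Z)=\tfrac12\|\mathcal P_\Omega(Z-M)\|_{\rm F}^2+\lambda F(Z)$$
over the compact set of rank-one matrices within Frobenius distance $R=n^2\sigma$ of $M^\star$. If $Z$ is at distance exactly $R$, Facts 1 and 2 give $\|\mathcal P_\Omega(Z-M^\star)\|_{\rm F}\ge\sqrt pR/2$. Hence
$$\Phi(Z)-\Phi(M^\star)\ge pR^2/8-(2n\sigma+3\sqrt n\lambda)R>0.$$
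So $\hat Z$ is an interior minimizer. Differentiating $\Phi(xy^\top)$ at $(\hat\sigma u,v)$ gives
$$\mathcal P_T\mathcal P_\Omega(M-\hat Z)=\lambda S,\qquad S=gv^\top+uh^\top+\gamma uv^\top. \tag{9}$$
By Fact 1, after a common sign change, $u,v$ are within $O(n^{-6})$ of $u^\star,v^\star$. In particular, $\|u\|_\infty,\|v\|_\infty\le2\sqrt{\mu/n}$. Injectivity on $T$ follows from Lemma 8.

**Step 2: a norm on $T$.** For $Y\in T$, let
$$\|Y\|_\sharp=\min\{\|\alpha\|_\infty+\|\beta\|_\infty:Y=\alpha v^\top+u\beta^\top\}.$$
Since $H\circ(\alpha v^\top)=\operatorname{diag}(\alpha)H\operatorname{diag}(v)$, every $Y\in T$ satisfies
$$\|Y\|_\infty\le2\sqrt{\mu/n}\,\|Y\|_\sharp,\qquad\|H\circ Y\|\lesssim\sqrt\mu\,\|Y\|_\sharp. \tag{10}$$
The formula $\mathcal P_TY=Yvv^\top+uu^\top Y-(u^\top Yv)uv^\top$ gives, for every $Y$,
$$\|\mathcal P_TY\|_\sharp\le\|Yv\|_\infty+\|Y^\top u\|_\infty+|u^\top Yv|\,\|u\|_\infty\le3\|Y\|_{\rm F}. \tag{11}$$

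**Step 3: the noise term.** By Lemma 8, the entries of $Dv^\star$ and $D^\top u^\star$ and the scalar $u^{\star\top}Dv^\star$ are $O(\sigma\sqrt{\log n})$ with probability $1-O(n^{-10})$. Since $\|D\|_{\rm F}\lesssim n\sigma$, the same bounds hold with $u,v$ in place of $u^\star,v^\star$. Lemma 8 and (11) then give
$$\|\mathcal K_T^+N\|_\sharp\lesssim\sigma\sqrt{\log n}.$$

**Step 4: the bias term.** We claim that, with probability $1-O(n^{-10})$,
$$\|H(v\circ v)\|_\infty\lesssim\eta,\qquad\|H(h\circ v)\|_\infty\lesssim\sqrt{\log n},$$
and likewise for $H^\top$, $u$ and $g$. At the fixed vector $v^\star$ this is Hoeffding's inequality, since the two vectors have Euclidean norm at most $\sqrt{\mu/n}$ and $1$.

The maps $v\mapsto v\circ v$ and $v\mapsto h\circ v=(|v_j|^q/\|v\|_q^{q-1})_j$ are $O(n)$-Lipschitz on the unit sphere. Passing from $v^\star$ to $v$ therefore changes the left-hand sides by $O(n^{-4})$, which proves the claim.

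Put $Y=H\circ S$. Then
$$Yv=(g+\gamma u)\circ H(v\circ v)+u\circ H(h\circ v),\qquad\|g+\gamma u\|_\infty\le3.$$
So $\|Yv\|_\infty\lesssim\eta$, and symmetrically $\|Y^\top u\|_\infty\lesssim\eta$. Since $\mathcal H_TS=\mathcal P_TY$, we obtain
$$\|\mathcal H_TS\|_{\rm F}\lesssim\sqrt n\,\eta,\qquad\|\mathcal H_TS\|_\sharp\lesssim\eta+\sqrt\mu\,\eta\lesssim1,\qquad\|\mathcal K_T^+\mathcal H_T^2S\|_{\rm F}\lesssim\sqrt n\,\eta^2\lesssim1 .$$
Also $\|S\|_\sharp\le4$. The identity
$$\mathcal K_T^+S=p^{-1}S-p^{-2}\mathcal H_TS+p^{-2}\mathcal K_T^+\mathcal H_T^2S$$
and (11) now give $\|\mathcal K_T^+S\|_\sharp\lesssim1$.

**Step 5: conclusion.** Split $\hat Z-M^\star=\Delta_T+\Delta_\perp$ along $T$ and $T^\perp$. By Lemma 8, $\|\Delta_\perp\|_{\rm F}\le n^{-4}\sigma$. By (9),
$$\Delta_T=\mathcal K_T^+(N-\lambda S-\mathcal P_\Omega\Delta_\perp),$$
so $\|\Delta_T\|_\sharp\lesssim\lambda$. The entrywise bound follows from (10).

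Finally, (7) holds with $W=-\mathcal P_{T^\perp}(H\circ\Delta_T+\mathcal P_\Omega\Delta_\perp)$. By (10),
$$\|W\|\lesssim\lambda\sqrt\mu=\lambda\gamma\,\mu/\sqrt n\le\lambda\gamma/\log n.$$
Hence $\|W\|<\lambda\gamma$ for large $n$. ∎

### D.2 Proof of Lemma 7

We use the Chevet–Gordon inequality [Gor85]. If $\mathcal A,\mathcal B\subset\mathbb R^n$ lie in the Euclidean ball of radius $2$ and $w(\cdot)$ denotes Gaussian width, then
$$\mathbb E\sup_{a\in\mathcal A,\,b\in\mathcal B}a^\top Eb\le2\sigma\big(w(\mathcal A)+w(\mathcal B)\big).$$
Given $\Omega$, the same bound holds for $N$, by Jensen's inequality applied to the unobserved entries.

For integers $1\le i,j\le\lceil\sqrt n\rceil$, let $\mathcal A_i$ be the set of vectors $(I-u^\star u^{\star\top})x$ that have Euclidean norm at most $2$, where $x$ ranges over $\|x\|_1\le i$. Define $\mathcal B_j$ in the same way from $v^\star$. Then $w(\mathcal A_i)\le i\sqrt{2\log(2n)}$, and similarly for $\mathcal B_j$.

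The supremum is a $4$-Lipschitz function of $E$. Gaussian concentration and a union bound show that, with probability $1-O(n^{-10})$,
$$\sup_{a\in\mathcal A_i,\,b\in\mathcal B_j}|a^\top Nb|\lesssim\sigma(i+j)\sqrt{\log n}\qquad\text{for all }i,j. \tag{12}$$

Now take $u,v,x,y$ as in the lemma. The claim is trivial if $a$ or $b$ is zero, so by homogeneity assume $\|a\|_2=\|b\|_2=1$. If $\|x\|_1>\sqrt n$, replace $x$ by $a$, which only strengthens the claim. Do the same for $y$. Then $1\le\|x\|_1,\|y\|_1\le\sqrt n$.

Replacing $u,v$ by $u^\star,v^\star$ moves $a$ and $b$ by $O(n^{-5})$, and so changes $a^\top Nb$ by $O(n^{-4}\sigma)$. The moved vectors lie in $\mathcal A_i$ and $\mathcal B_j$ with $i=\lceil\|x\|_1\rceil$ and $j=\lceil\|y\|_1\rceil$. The lemma follows from (12). ∎

## E Proof of Proposition 1

**The pilot estimate.** We adapt the stability argument of [CP10]. Let $M^\star=U\Sigma V^\top$. By [Che15, Section 5], when $C_0$ is large, with probability $1-O(n^{-10})$ there is a matrix $Y$ supported on $\Omega$ with
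$$\|\mathcal P_{T^\star}Y-UV^\top\|_{\rm F}\le\frac1{4n},\qquad\|\mathcal P_{T^{\star\perp}}Y\|\le\frac12.$$

Let $M^\star+\Delta$ be an interpolant of least nuclear norm, and split $\Delta=\Delta_T+\Delta_\perp$ along $T^\star$. Comparing with the interpolant $M^\star+N$ gives
$$\langle UV^\top,\Delta\rangle+\|\Delta_\perp\|_*\le\sqrt n\|N\|_{\rm F}.$$
Also $|\langle Y,\Delta\rangle|=|\langle Y,N\rangle|\le2\sqrt n\|N\|_{\rm F}$. Combining these bounds, and using Fact 2, we obtain
$$\tfrac12\|\Delta_\perp\|_*\le3\sqrt n\|N\|_{\rm F}+\tfrac1{4n}\|\Delta_T\|_{\rm F},\qquad\|\Delta_T\|_{\rm F}\le\sqrt{2/p}\,\big(\|N\|_{\rm F}+\|\Delta_\perp\|_{\rm F}\big).$$
We have $p\ge1/n$, and $\|N\|_{\rm F}\lesssim\sigma n\sqrt p$ by Fact 3. Hence $\|\Delta\|_{\rm F}\lesssim\sigma n^{3/2}$. The rank-$r$ truncation is therefore within $2\|\Delta\|_{\rm F}\le n^2\sigma$ of $M^\star$.

**The refit.** Let $T$ be the tangent space of the truncation. Then $Z_{\sf refit}=\mathcal K_T^+\mathcal P_\Omega M$, and Lemma 8 gives
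$$\|Z_{\sf refit}-M^\star-D\|_{\rm F}\lesssim n^{-3}\sigma.$$
Given $\Omega$, each entry of $D$ is a centered Gaussian variable with variance at most $4\sigma^2\mu r/(np)$. A union bound proves the upper bound.

**The lower bound.** Take $r$ constant diagonal blocks of side $k=\lceil2n/(\mu r)\rceil$, each with singular value $3s/2$. Form a second matrix by adding $\sigma/\sqrt{pk}$ to each entry in one row of one block. Both matrices lie in $\mathcal M$, and the Kullback–Leibler divergence between the two laws of the data is $1/2$. Le Cam's two-point method gives an error $\gtrsim\sigma/\sqrt{pk}\asymp\sigma\sqrt{\mu r/(np)}$ with constant probability. ∎
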